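# How Far Can an Objective Bayesian Net Underestimate a Chance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An objective Bayesian net represents the maximum entropy function that agrees with several datasets. We ask how small a probability it can give to a state whose chance is $t$, when the datasets report exact marginals of the chance function. If $h$ datasets overlap acyclically and none contains another, the answer is of order $t^h$. For every cyclic pattern of overlap, and variables of sufficiently large arity $a$, it is $a^{-\Theta(1/t)}$ throughout the range $2^{-ca^2}\le t\le c$, with constants depending on the pattern. As $t\to0$ a power law always takes over. We characterise its exponent, and show that it grows as $2^{\Theta(a^2)}$ for every cyclic pattern of pairwise datasets.

## INTRODUCTION

Separate studies of a population often measure overlapping sets of variables. Landes and Williamson [1, 2] integrate such studies by adopting the function $P^\dagger$ of maximum entropy among those calibrated to the datasets, and representing it by an *objective Bayesian net* (OBN). They obtain this net without optimisation for centred collections of datasets and for certain graphs built from binary triangles. The net supplies degrees of belief about combinations of values that no single study observes. How low can such a degree of belief be, if the combination has a substantial chance?

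It can be very low. Let $A\in\{0,1\}$ and $B,C\in\mathbb Z_{10}$, and let three datasets measure the three pairs. Give each of the 40 states with $C-B\in\{0,1\}$ the sign $(-1)^{A+C-B}$. Suppose that one positive state $v$ has chance $1/96$ and the other 19 positive states have chance $5/96$ each. A calibrated function gives some value $s$ to $v$, gives $4/96+s$ to the other positive states, and gives $1/96-s$ to the negative ones. Entropy is maximal when $s(4/96+s)^{19}=(1/96-s)^{20}$. Hence
$$P^\dagger(v)<4^{-19}/96<4\cdot10^{-14},$$
although $v$ has chance above one per cent.

This paper shows that the pattern of overlap decides whether such a shortfall is possible. For $h$ acyclic datasets, a state of chance $t$ receives probability at least $t^h$. For arbitrary datasets on $n$ variables of arity $a$, the familiar bound on expected logarithmic loss [3, 4] guarantees only $a^{-n/t}$. Our main result, Theorem 7, is that this weak guarantee is sharp, up to a constant factor in the exponent, for *every* cyclic pattern, provided that $a$ is large and $2^{-ca^2}\le t\le c$. For pairwise datasets the lower end of this range is optimal up to the constant $c$.

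Earlier work determines when a fitted probability is exactly zero [5]. The closest quantitative work is by Straszak and Vishnoi [6], who bound the parameters of near-optimal maximum entropy distributions in terms of facet coefficients, and show that these parameters are exponentially large for some 0/1 polytopes. De Loera and Onn [7] show that three pairwise marginals can encode any bounded linear program. These results lead one to expect bad examples, but do not give the worst case for a prescribed pattern and arity. Our construction borrows repeated doubling and the merging of vertices from Newman's complexes with large torsion [8]. The further difficulty here is that merging creates new states, to which an entropy maximiser could move probability.

We first establish a power law for arbitrary datasets. We then treat centred collections and triangles, and finally all cyclic patterns.

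## A GENERAL BOUND

Let $V$ be a set of $n$ variables, each of finite arity at least two, and let $\#V$ be its number of states. A *design* is a family $V_1,\dots,V_h$ of sets covering $V$, one for each dataset. A dataset contained in another adds no constraint, so we assume that there are no such containments and that $h\ge2$.

The datasets report the marginals on the $V_i$ of a chance function $P^*$. A probability function is *calibrated* if it has these marginals. We study the *worst-case surprise*
$$S(t):=\sup\{\ln(1/P^\dagger(v)) : P^*(v)\ge t\},\qquad 0<t\le1,$$
where the supremum ranges over all $P^*$ and all states $v$. Adding values to a variable cannot decrease $S(t)$, since they may be given chance zero.

A real function on states is *additive* if it is a sum of functions each of which depends on a single $V_i$. A *trade* is a real function $g$ on states whose marginals on all the $V_i$ vanish. The trades and the additive functions are orthogonal complements. Write $g=g^+-g^-$ for the decomposition into positive and negative parts. We use two standard facts [3].

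* **(E1)** $P^\dagger$ is positive wherever some calibrated function is, and $\sum_xg(x)\ln P^\dagger(x)=0$ for every trade $g$ supported within the support of $P^\dagger$.
* **(E2)** A positive probability function with additive logarithm has maximum entropy among the probability functions with its marginals.

Applying (E1) to $P^*-P^\dagger$ gives $-\sum_xP^*(x)\ln P^\dagger(x)=H(P^\dagger)\le\ln\#V$. Every term on the left is non-negative, so
$$S(t)\le \frac{\ln \#V}{t}.\tag{1}$$

Call a finite set of additive functions, with values in $\{0,1,\dots,M\}$, a *set of tests* if it has the following property. A real function $g$ has the marginals of some non-negative function if and only if $\sum_xg(x)f(x)\ge0$ for every test $f$.

Tests always exist. The matrix sending functions to their marginals has one column for each state, containing $h$ ones. Let $r$ be its rank, and retain $r$ independent rows. Each facet of the cone generated by the columns is spanned by $r-1$ of them. The determinant of these columns together with the column of $x$, suitably signed, defines a test $f(x)$. By Hadamard's inequality we may take
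$$M\le h^{r/2}.\tag{2}$$

A set $N$ of states *supplies* a state $v\notin N$ if there is a trade $g$ with $g(v)=1$ and $g\ge0$ outside $N$. Let $\kappa(v,N)$ be the least value of $\sum_xg^-(x)$ among such trades. Let $\kappa$ be the maximum of $\kappa(v,N)$ over all such pairs. Since trades sum to zero, $\kappa\ge1$.

**Lemma 1.** *$N$ supplies $v$ if and only if every test that is positive at $v$ is positive somewhere on $N$. In that case $\kappa(v,N)\le M\min\{r,p\}$, where $p$ is the number of tests positive at $v$.*

**Proof:** If $g$ witnesses that $N$ supplies $v$, and a test $f$ vanishes on $N$, then $0=\sum gf\ge f(v)$.

Conversely, suppose that the condition holds. It still holds for some $N'\subseteq N$ of size at most $\min\{r,p\}$: choose either one state for each test, or states whose columns span those of $N$. The function $M1_{N'}-1_v$ passes every test, so it has the marginals of some $\mu\ge0$. Then $g=\mu+1_v-M1_{N'}$ is a trade, is non-negative outside $N$, and satisfies $g(v)\ge1$ and $\sum g^-\le M|N'|$. Divide by $g(v)$. ■

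When $N$ supplies $v$, linear programming duality gives
$$\kappa(v,N)=\max\{w(v): w\text{ additive},\ w\ge0,\ w\le1\text{ on }N\}.\tag{3}$$

**Theorem 2.** *For every design and all $0<t\le1$,*
$$\Big(\frac{t}{2M\,\#V}\Big)^{\kappa}\le e^{-S(t)}\le(\kappa\,\#V\,t)^{\kappa}.$$
*In particular, $S(t)/\ln(1/t)\to\kappa$ as $t\to0$.*

**Proof:** Suppose that $P^*(v)\ge t$. Put $\tau=t/(2M\#V)$ and $N=\{x:P^\dagger(x)\ge\tau\}$. If $v\in N$, then $P^\dagger(v)\ge\tau^\kappa$. Otherwise $N$ supplies $v$, because a test $f$ vanishing on $N$ and positive at $v$ would give
$$t\le\sum P^*f=\sum P^\dagger f\le M\,\#V\,\tau=t/2.$$
Let $g$ attain $\kappa(v,N)$. For small $\epsilon>0$ the function $P^\dagger+\epsilon g$ is calibrated, so (E1) applies to $g$. Thus
$$\ln P^\dagger(v)\ge\sum g^+\ln P^\dagger=\sum g^-\ln P^\dagger\ge\kappa\ln\tau.$$

For the other inequality, choose $v,N,g$ attaining $\kappa$, and $w$ attaining (3). The function $g^+$ is positive somewhere besides $v$. Otherwise $g^-$ would have the marginals of the point mass at $v$, and so would equal that point mass. By complementary slackness, $w$ therefore vanishes somewhere.

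Now put $\tau=\kappa\#Vt$. We may assume that $\tau<1$. Let $Q(x)$ be proportional to $\tau^{w(x)}$. The normalising sum lies between $1$ and $\#V$, so $Q(v)\le\tau^\kappa$ and $Q\ge\kappa t$ on $N$. Hence $P^*=Q+tg$ is a probability function with $P^*(v)\ge t$. By (E2), $P^\dagger=Q$. ■

We call $\kappa$ the *exponent*. It depends on the design and the arities. The shortfall that it measures is not forced by the data. For each state choose a calibrated function maximising its probability, and average these functions. The average is calibrated and gives every $v$ probability at least $P^*(v)/\#V$.

## CENTRED DATASETS

A design is *acyclic* if its sets can be ordered so that, for each $i\ge2$, the overlap $E_i=V_i\cap(V_1\cup\dots\cup V_{i-1})$ lies within a single earlier set. Otherwise it is *cyclic*. In the centred collections of [1], one dataset contains every variable that is measured more than once. Placing that dataset first shows that they are acyclic.

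For acyclic designs, with $E_1=\emptyset$, it is well known [9] that
$$P^\dagger(v)=\prod_{i=1}^h P^*(v_{V_i}\mid v_{E_i}).\tag{4}$$

**Proposition 3.** *Every design has $\kappa\ge h$. For an acyclic design $\kappa=h$ and, whatever the arities,*
$$t^h\le e^{-S(t)}\le(h2^nt)^h.$$

**Proof:** Choose states $v,\bar v$ that differ in every variable. For $U\subseteq V$, let $x^U$ agree with $v$ on $U$ and with $\bar v$ elsewhere. Let $N$ consist of the $x^U$ for which $U$ lies within a dataset.

On the cube of all the $x^U$, an additive function is a multilinear polynomial whose monomials are indexed by subsets of datasets. If it vanishes on $N$, induction on $|U|$ shows that all its coefficients vanish. It then vanishes at $v$. So $N$ supplies $v$, by Lemma 1.

Let $w(x)$ count the datasets on which $x$ agrees with $v$. No dataset contains another, so $w\le1$ on $N$. By (3), $\kappa\ge w(v)=h$.

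In the acyclic case every factor in (4) is at least $P^*(v)$. This gives the lower bound $t^h$, and so $\kappa=h$. For the upper bound, apply Theorem 2 with binary variables. ■

## TRIANGLES

Suppose that the variables are binary and the datasets are the edges of a graph $\mathcal G$. The cc graphs of [1] are triangulated and contain no $K_4$. For all graphs with these two properties, each triangle adds exactly one to the exponent.

**Theorem 4.** *If the variables are binary, and $\mathcal G$ is triangulated, contains no $K_4$, and has $h$ edges and $T$ triangles, then $\kappa=h+T$.*

**Proof:** On a single triangle, the trades are the multiples of the function equal to $1$ on even states and $-1$ on odd states. So $g$ has the marginals of a non-negative function if and only if $g(x)+g(y)\ge0$ for every even $x$ and odd $y$. Such a pair either agrees on an edge or is *opposite*, differing in all three variables. Its indicator is orthogonal to the trades, and hence additive.

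The maximal cliques of $\mathcal G$ overlap acyclically, and their overlaps lie within measured edges. Non-negative functions on these cliques with the required edge marginals can therefore be combined as in (4). It follows that the indicators of assignments to edges, and of opposite pairs on triangles, form a set of tests with $M=1$. Exactly $h+T$ of them are positive at any state $v$. Lemma 1 gives $\kappa\le h+T$.

Fix one of these $h+T$ tests. We construct a state at which it is the only one to be positive, by specifying the set $U$ on which that state agrees with $v$. Enumerate the vertices, starting with the edge or triangle of the test, so that the earlier neighbours of every vertex form a clique. Maximum cardinality search does this [9].

For an edge, put both initial vertices in $U$. For a triangle, put none of the three in $U$. Put each later vertex in $U$ exactly when none of its earlier neighbours is in $U$. Then no further edge lies within $U$. Every vertex has at most two earlier neighbours, so every further triangle meets both $U$ and its complement.

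The $h+T$ states so constructed supply $v$. The sum of the $h+T$ tests equals one at each of them, so (3) gives $\kappa\ge h+T$. ■

For binary variables the exponent remains polynomial whenever $\mathcal G$ has no $K_4$ minor. By Padberg's theorem [10], assignments to edges and the odd-cycle inequalities then form a set of tests. These have $M\le n/2$, and $r=1+n+h\le3n$, so $\kappa\le3n^2/2$.

Larger arities behave differently. The *hollow design* on $m\ge3$ variables consists of all their subsets of size $m-1$. The triangle is the case $m=3$. The next lemma exploits the well-known sensitivity of maximum entropy to the refinement of values [11].

Fix a state $u$ and an integer $b\ge1$. Replace the value $u_i$ of each variable by $b$ values $(u_i,1),\dots,(u_i,b)$. The *lift* of a probability function $Q$ on the old states is obtained by drawing $x$ from $Q$, drawing an independent uniform $\xi\in\{1,\dots,b\}$, and attaching $\xi$ to every coordinate with $x_i=u_i$. Let $U$ be the set of old states that agree with $u$ somewhere. States outside $U$ are unaffected.

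**Lemma 5.** *In a hollow design, let $P^*$ be the lift of $Q$. Then $P^\dagger$ is the lift of the probability function $Q'$ that maximises*
$$H(Q')+Q'(U)\ln b$$
*among those with the marginals of $Q$. Moreover, every trade on the old states satisfies $\sum_{x\in U}g(x)=(-1)^{m+1}g(u)$.*

**Proof:** Any two variables are measured together. So, under a calibrated function, all attached indices agree with probability one. Forgetting the index yields some $Q'$ with the marginals of $Q$, and the entropy is at most $H(Q')+Q'(U)\ln b$. The lift of $Q'$ attains this bound. It is calibrated because lifting commutes with marginalisation.

For the last claim, expand $1_U(x)=1-\prod_i(1-1[x_i=u_i])$. Every term is additive except $(-1)^{m+1}1[x=u]$. ■

**Proposition 6.** *For the triangle with arity $a\ge3$, put $\beta=\max\{0,(4t-1)/3\}$. Then*
$$\beta\le e^{-S(t)}\le\beta+\frac{\ln8}{\ln(a-1)}.$$
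*Thus a state of chance $t$ has a positive guarantee, uniform in the arity, if and only if $t>1/4$.*

**Proof:** Record only whether each variable agrees with $v$. Then $P^*-P^\dagger$ becomes a multiple of the parity trade. The three other states of the parity of $v$ thus each have chance at least $P^*(v)-P^\dagger(v)$. This difference is therefore at most $(1-P^*(v))/3$, which proves the lower bound.

Conversely, let $Q$ give $t$ to a binary state $v$, and $(1-t)/3$ to each other state of its parity. Subtracting a multiple of the parity trade gives a probability function with value $\beta$ at $v$. Lift with $u$ opposite to $v$ and $b=a-1$. Then $U$ contains every state except $v$. Since $0\le H(Q')\le\ln8$, Lemma 5 gives $(P^\dagger(v)-\beta)\ln b\le\ln8$. ■

## CYCLIC DESIGNS

Call $W\subseteq V$ *hollow* if $|W|\ge3$, no dataset contains $W$, and every proper subset of $W$ lies within a dataset. Let $q$ be the largest value of $|W|-1$ over hollow sets, with $q=2$ if there are none. Let $k=\max_i|V_i|$.

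**Theorem 7.** *For every cyclic design there are constants $c,C,a_0>0$ such that, if every variable has arity $a\ge a_0$ and $0<t\le c$, then*
$$c\min\Big\{\frac{\ln a}{t},\ 2^{ca^q}\ln\frac1t\Big\}\le S(t)\le C\min\Big\{\frac{\ln a}{t},\ 2^{Ca^k}\ln\frac1t\Big\}.$$

After adjusting the constants, it follows that $S(t)=\Theta(t^{-1}\ln a)$ for $2^{-ca^q}\le t\le c$, and that $2^{ca^q}\le\kappa\le2^{Ca^k}$. We have $q=k$ for every cyclic design of pairs, and for the design of all $k$-subsets when $2\le k<n$. In these cases $\kappa=2^{\Theta(a^k)}$.

The proof needs data that allow only one trade, whose entries grow geometrically for as many steps as possible.

**Lemma 8.** *Fix $q\ge2$. There are constants $c_1,C_1>0$ with the following property. For all sufficiently large $a$ and every integer $1\le L\le c_1a^q$, the hollow design on $q+1$ variables of arity $a$ has a trade $g$, with support $Z$, such that:*

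*(i) two probability functions with the same marginals, one of them supported within $Z$, differ by a multiple of $g$;*

*(ii) $Z$ is partitioned into sets $Z_0,\dots,Z_{L+1}$ of size at most $C_1$, with $|g|=1$ on $Z_0$ and $|g|=2^{j-1}$ on $Z_j$ for $j\ge1$, and $g$ takes both signs on each of them;*

*(iii) no state of $Z_0$ agrees in any variable with a state of $Z_{L+1}$.*

**Proof:** Constants in this proof depend only on $q$.

*A doubling complex.* Fix a triangulated, oriented $q$-sphere with three $q$-simplices $T^0,T^1,T^2$ at pairwise distance at least three in its edge graph. Remove their interiors. Identify $\partial T^1$ with $\partial T^2$ by a simplicial isomorphism that matches them as oriented cycles. The distance condition ensures that the result is a simplicial complex. Call it a *block*, with *entrance* $\partial T^0$ and *exit* $\partial T^1$.

The sphere with three holes is a connected oriented manifold. So any $q$-chain on the block whose boundary lies in the entrance and exit is a multiple of the fundamental chain. The boundary of that chain is $-\partial T^0-2\partial T^1$.

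Take blocks $B_1,\dots,B_L$, and identify the exit of each with the entrance of the next. Fill the first entrance with a $q$-simplex $B_0$, and the last exit with a $q$-simplex $B_{L+1}$. The real $q$-cycles of the resulting complex form a line. This line is spanned by a cycle whose coefficients have absolute value $1$ on $B_0$ and $2^{j-1}$ on $B_j$ for $j\ge1$.

A *flag* is a sequence $\sigma_0\subset\dots\subset\sigma_q$ of simplices with $\dim\sigma_i=i$. Equivalently, it is a $q$-simplex with an ordering of its vertices. Call a function on flags *balanced* if it sums to zero whenever all members but one are held fixed.

Balance at the positions $i<q$ says that the function changes sign under adjacent transpositions, and so is a $q$-chain. Balance at position $q$ says that its boundary vanishes. The balanced functions are therefore the multiples of a single function $g$. Grouping flags by the $B_j$ that contains $\sigma_q$ gives the pattern in (ii).

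*A long path.* Take a path that visits each point of $\{1,\dots,\ell\}^q$ once, by unit steps. Scale it by two and subdivide it into unit steps. Append a further coordinate that makes the coordinate sum zero. Each step now raises one coordinate by one and lowers another by one. Split it into two steps, performing the increase first.

Number the coordinates $0,\dots,q$. We obtain at least $\ell^q$ points $\gamma(0),\gamma(1),\ldots$ of $\mathbb Z^{q+1}$. Consecutive points differ in one coordinate, every coordinate sum is $0$ or $1$, and each coordinate takes $O(\ell)$ values. Furthermore,
$$\|\gamma(j)-\gamma(j')\|_\infty\le1\quad\Longrightarrow\quad|j-j'|\le8.\tag{5}$$
Indeed, each segment of the original path has become four steps. Segments that are neither equal nor consecutive are disjoint, and so lie at distance at least two after scaling.

*Turning flags into states.* The *height* of a simplex is the least $j$ such that it belongs to $B_j$. There are boundedly many simplices of each height. Give each simplex a *name* recording its position in a list of the simplices of its height, its height modulo 11, and whether its height is zero. Only boundedly many names are needed.

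To an $i$-simplex of height $j$, assign the value of the $i$th variable consisting of its name and the *label* $\gamma_i(j)$. Each flag thus determines a state. Let $Z$ be the set of these states. Each variable uses $O(\ell)$ values, so we may take $\ell$ proportional to $a$ and any $L\le\ell^q-2$. Unused values receive label zero. The last component of the names ensures (iii).

The members of a flag in $B_j$ have heights $j$ or $j-1$. Since $\gamma(j)$ and $\gamma(j-1)$ differ in just one coordinate, the label vector of the flag is one of these two points. By (5), if two flags have label vectors within distance one, the heights of their members differ by at most ten. The names then give:

$(\ast)$ *If two flags have label vectors within distance one, then wherever their states agree, they contain the same simplex.*

Suppose that the states of two flags agree except possibly at position $i$. Their label sums lie in $\{0,1\}$, so $(\ast)$ applies, and the flags themselves agree except possibly at $i$. Likewise, distinct flags give distinct states. Thus the trades supported within $Z$ are exactly the balanced functions, that is, the multiples of $g$.

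*Excluding other states.* Let $Q$ be supported within $Z$, let $Q'$ have the same marginals, and suppose that $Q'(x)>0$. It remains to show that $x\in Z$.

Let $\Sigma$ denote the sum of the labels. The function $\Sigma(\Sigma-1)$ is non-negative, as in the hypermetric inequalities [12]. It is a sum of functions of at most two variables, and hence additive. It vanishes on $Z$, so its expectation under $Q'$ is zero. Therefore $\Sigma(x)\in\{0,1\}$.

For each $i$, the marginal that omits the $i$th variable provides a flag $F^i$ whose state agrees with $x$ except possibly at $i$. At that position their labels differ by at most one. So any two of the $F^i$ have label vectors within distance one.

By $(\ast)$, for each $j$ the flags $F^i$ with $i\ne j$ share the same $j$-simplex $\sigma_j$. There are at least three positions, so any two of the $\sigma_j$ occur together in some $F^i$. Hence $\sigma_0\subset\dots\subset\sigma_q$ is a flag, and its state is $x$. This proves (i). ■

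**Proof of Theorem 7:** The first upper bound is (1). The second follows from Theorem 2, since $\kappa\le rM$ by Lemma 1, $M\le h^{r/2}$ by (2), and $r\le ha^k$.

*Reduction to a hollow design.* Link two variables if they are measured together. A design is acyclic if and only if this graph is triangulated and each of its cliques lies within a dataset [13]. A minimal clique lying within no dataset is hollow. So a cyclic design has either a hollow set or a chordless cycle of length at least four.

If there is a hollow set, choose a largest one and make all other variables constant. This leaves the hollow design on $q+1$ variables. Otherwise choose a chordless cycle $A_1,\dots,A_p$, make all other variables constant, and require $A_3=\dots=A_p$. The datasets along the cycle force these equalities on every calibrated function, which leaves a triangle. Both reductions preserve entropy and the probabilities of states. It therefore suffices to treat the hollow design on $m=q+1$ variables.

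*Choice of the chance function.* Apply Lemma 8 with arity $b=\lfloor a/2\rfloor$, and put $\Lambda=2^L$. Summing the geometric pattern in (ii) gives a constant $C_2\ge1$ such that
$$\|g\|_1\le C_2\Lambda,\qquad \sum_{x\in Z}|g(x)|\ln\frac{2\|g\|_1}{|g(x)|}\le C_2\Lambda.\tag{6}$$
Choose $v\in Z_0$ with $g(v)=1$. Choose $y,u\in Z_{L+1}$ with $g(y)=-\Lambda$ and $(-1)^{m+1}g(u)=-\Lambda$.

Suppose that $t\Lambda\le1/(4C_2)$. Define a probability function by
$$Q_0(v)=0,\qquad Q_0(y)=2t\Lambda,\qquad Q_0(x)=\lambda|g(x)|\quad(x\ne v,y),$$
where $\lambda$ normalises it. Since $2t\Lambda\le1/2$, we have $\lambda\ge1/(2\|g\|_1)\ge2t$. Put $Q_s=Q_0+sg$. Then $Q_t$ is a probability function, positive throughout $Z$. By (i), every probability function with its marginals is some $Q_s$ with $s\ge0$.

Let $P^*$ be the lift of $Q_t$, using $u$ and $b$. This needs at most $a$ values for each variable. By (iii), $v$ is unaffected, so $P^*(v)=t$.

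*The entropy maximiser.* By Lemma 5, $P^\dagger$ is the lift of the $Q_s$ that maximises $H(Q_s)-s\Lambda\ln b$, and $P^\dagger(v)=s$. By (E1), this $Q_s$ is positive throughout $Z$. The derivative therefore vanishes:
$$\ln s=-\Lambda\ln b-\sum_{x\in Z\setminus\{v\}}g(x)\ln Q_s(x).$$
For $x\ne v$ with $g(x)>0$ we have $Q_s(x)\ge g(x)/(2\|g\|_1)$. By (6), these states contribute at most $C_2\Lambda$ to the right-hand side. States with $g(x)<0$ contribute non-positively, and $y$ contributes at most $\Lambda\ln(2t\Lambda)$. Once $\ln b\ge2(C_2+\ln2)$, we obtain
$$S(t)\ge\Lambda\Big(\frac12\ln b+\ln\frac1{t\Lambda}\Big).\tag{7}$$

Finally, let $t\le1/(8C_2)$, and take the largest $L$ satisfying both $2^Lt\le1/(4C_2)$ and $L\le c_1b^q$. If the first restriction prevents a further increase, then $\Lambda>1/(8C_2t)$, and (7) gives $S(t)\ge ct^{-1}\ln a$. Otherwise $L=\lfloor c_1b^q\rfloor$. Since $\ln(1/(t\Lambda))\ge1$, we have $\ln(1/t)\le(1+\ln\Lambda)\ln(1/(t\Lambda))$. For large $a$, (7) then gives
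$$S(t)\ge\frac{\Lambda}{1+\ln\Lambda}\ln\frac1t\ge2^{ca^q}\ln\frac1t.\qquad ■$$

The small exponents of Theorem 4 thus depend on the sparsity of the graph as well as on the arity.

**Corollary 9.** *Fix $k\ge2$. There are constants $c,C>0$ such that, for all sufficiently large $n$, the design of all $k$-subsets of $n$ binary variables satisfies*
$$2^{cn^k}\le\kappa\le2^{Cn^k\ln n}.$$

**Proof:** The upper bound follows from Lemma 1 and (2), since $r\le(n+1)^k$ and $h\le n^k$.

For the lower bound, take the hollow design on $k+1$ variables of arity $\lfloor n/(k+1)\rfloor$. Replace each variable by the binary indicators of its values, and make the remaining binary variables constant. Pairwise marginals force at most one indicator in each group to equal one, and their expectations force exactly one. Subject to this, the marginals on $k$ indicators determine, and are determined by, the marginals on $k$ original variables. The two entropy maximisation problems therefore coincide, and Theorem 7 applies. ■

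The case $k=2$ has a consequence for the correlation polytope, the convex hull of the vectors $(x_ix_j)_{i\le j}$ with $x\in\{0,1\}^n$ [12]. Its facet inequalities, written with coprime integer coefficients, form a set of tests. Since $\kappa\le rM$, some facet has a coefficient of size $2^{\Omega(n^2)}$.

**Computational Complexity.** In the proof of Theorem 7, take $L=\lfloor c_1b^q\rfloor$ and let $t$ be the largest admissible power of two. The dataset probabilities are then rationals with $O(a^q)$ bits. The positive number $P^\dagger(v)$ is a product of $n$ conditional probabilities in any OBN. So every OBN for these data has a non-zero entry below $\exp(-2^{\Omega(a^q)})$. For a fixed cyclic design the net has only polynomially many entries, but a fixed-point representation needs exponentially many digits to distinguish them all from zero.

## CONCLUSIONS AND FUTURE RESEARCH

The centred collections and binary cc graphs of [1] come with moderate guarantees against underestimation. An acyclic design has exponent $h$, and in a binary cc graph of pairwise datasets each triangle adds one. With large arity, every cyclic design allows a state of chance $t$ to receive probability $a^{-\Theta(1/t)}$, over the range $2^{-ca^2}\le t\le c$. In that range the bound obtained from expected logarithmic loss can be improved only by a constant factor in the exponent.

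Three questions remain open: i) the order of $\ln\kappa$ as the arity grows, for cyclic designs with $q<k$; ii) whether the factor $\ln n$ in Corollary 9 is necessary; and iii) which families of graphs, beyond those with no $K_4$ minor, have polynomially bounded exponents for binary variables.
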